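# On the Independence of Learning Rates in Zero-sum Games: Fictitious Play Without a Common Timescale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze fictitious play with exact best responses when the two players of a zero-sum game use unrelated step sizes. In every matrix game, the beliefs converge to equilibrium if the logarithm of the step-size ratio changes more slowly, by a margin, than the sum of the step sizes. The ratio itself may vanish, diverge or wander, and the margin cannot be removed. Unequal rates can also accelerate learning. In generic games, the empirical play of a forgetful player facing a classical one approaches optimality at rate $O(1/k)$. In zero-sum stochastic games, we obtain convergence with incomparable belief rates. This holds for small discount factors when the value rates are also unrelated, and for every discount factor when values are estimated by running averages.

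## 1. Introduction

Competing agents do not tune their learning algorithms together. One may average everything she has seen, while her opponent forgets at a rate of a different order. A theory of independent learning should tell whether such agents reach an equilibrium. For fictitious play (Brown, 1951), the answer has to our knowledge been unknown even in zero-sum matrix games with step sizes $k^{-1/2}$ and $k^{-1}$.

The case of a common rate is well understood. Robinson (1951) proved convergence in zero-sum matrix games. Continuous-time methods extend her theorem to any common vanishing, non-summable step sizes (Harris, 1998; Hofbauer and Sorin, 2006; Leslie and Collins, 2006). The convergence can be very slow (Daskalakis and Pan, 2014; Abernethy et al., 2026). For zero-sum stochastic games, Leslie et al. (2020) and Sayin et al. (2021, 2022) combined such dynamics with slowly updated value estimates.

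Much less is known about unequal rates. Sayin and Cetiner (2022) treated step sizes whose ratios have positive limits, $d_\alpha\le1$ for beliefs and $d_\beta\le1$ for values. They proved convergence in matrix games, and in stochastic games with discount factor $\gamma<d_\alpha d_\beta$. They left ratios without a limit as an open direction. Arslantas et al. (2023) allowed unrelated value rates for a related family of dynamics when $\gamma<d_\alpha/2$. Both results are empty when $d_\alpha=0$. Players on different timescales were studied by Leslie and Collins (2003) and Daskalakis et al. (2020), but with smoothed responses or gradient steps.

In this paper, we drop the requirement of comparable rates. We prove Robinson's theorem under a bound on the *speed* at which the ratio changes, and we find the critical speed exactly. The bound covers any two power laws. It also covers any two decreasing schedules that never favor an older observation over a newer one. Bounds on the *size* of the ratio, however close to one, do not suffice. We then show that separating the timescales accelerates the slower belief, and we extend the convergence result to stochastic games.

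Standard two-timescale arguments (Borkar, 2008) do not give these results. With the slow belief frozen, they only place the fast belief near a set of best responses. At a fully mixed equilibrium, that set is the whole simplex. We instead magnify the slow player's payoff differences by the step-size ratio. The resulting Lyapunov function has the same shape as the energy of Chen et al. (2024) for momentum methods on smooth objectives. Here it can stall away from equilibrium for arbitrarily long periods while discretization errors accumulate. We show that it stalls only near finitely many levels, a quantitative form of the critical-value condition of Benaïm et al. (2005), and then exclude all levels but the lowest.

Section 2 describes the dynamics and Section 3 states the results. Section 4 proves the convergence results, Section 5 gives the counterexamples, and Section 6 concludes. Appendices A–D prove the technical lemmas.

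## 2. Fictitious Play in Zero-sum (Stochastic) Games

A two-player zero-sum stochastic game has a finite state set $S$, finite action sets $A^1,A^2$, stage payoffs $r^1(s,a)=-r^2(s,a)$, transition probabilities $p(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. Each player maximizes her expected discounted payoff. We identify actions with unit vectors and write $\|\cdot\|$ for the largest absolute entry. The largest and smallest entries of a vector $q$ are $\max q$ and $\min q$.

By Shapley (1953), there are unique functions $v_*^1=-v_*^2$ and $Q_*^1=-Q_*^2$ such that
$$Q_*^i(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v_*^i(s')$$
and $v_*^i(s)$ is player $i$'s minimax value of the matrix $Q_*^i(s,\cdot)$. A stationary profile is an equilibrium from every initial state if and only if it prescribes optimal strategies of these matrix games.

At stage $k$, player $i$ holds a belief $\pi_k^{-i}(s)\in\Delta(A^{-i})$ about her opponent and an estimate $Q_k^i$. Put
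$$v_k^i(s):=\max_{a^i}\ \mathbb E_{a^{-i}\sim\pi_k^{-i}(s)}\{Q_k^i(s,a)\}.\tag{1}$$
At the current state $s$, she plays any action $a_k^i$ attaining (1). If $s$ has been visited $c$ times before, she then sets
$$\pi_{k+1}^{-i}(s)=\pi_k^{-i}(s)+\alpha_c^i\big(a_k^{-i}-\pi_k^{-i}(s)\big),\qquad\alpha_c^i\in(0,1).\tag{2}$$
Beliefs at the other states do not change.

We consider two rules for $Q_k^i$. The first is that of Sayin and Cetiner (2022). At the current state only, and for all $a$,
$$Q_{k+1}^i(s,a)=Q_k^i(s,a)+\beta_c^i\Big(r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v_k^i(s')-Q_k^i(s,a)\Big),\tag{3}$$
with $\beta_c^i\in(0,1)$.

The second uses time averages, as in Leslie et al. (2020), but each player keeps her own. Let $u_k^i(s)$ be the arithmetic mean of $v_t^i(s)$ over the stages $t<k$ at which $s$ was visited. It is an arbitrary constant before the first visit. For all $(s,a)$, set
$$Q_k^i(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)u_k^i(s').\tag{4}$$

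Under either rule the estimates stay bounded, since they are formed by averaging and $\gamma<1$. A *matrix game* is the case of one state with $Q_k^i\equiv r^i$.

All our convergence results hold for arbitrary initial beliefs and arbitrary tie-breaking. Convergence to equilibrium means that the distance to the equilibrium set tends to zero. Convergence to a single point can fail even with equal rates (Moon, 2026).

## 3. Convergence Results

**Assumption 1 (Recurrence).** Almost surely, play returns to each state infinitely many times.

**Assumption 2 (Step Sizes).**

(a) For $i=1,2$, we have $\alpha_c^i\to0$ and $\sum_c\alpha_c^i=\infty$.

(b) There are $\kappa\in[0,1)$ and a positive sequence $\rho_c\sim\alpha_c^1/\alpha_c^2$ such that, for all large $c$,
$$(1-\alpha_c^1)(1-\kappa\alpha_c^2)\ \le\ \frac{\rho_{c+1}}{\rho_c}\ \le\ \frac1{(1-\kappa\alpha_c^1)(1-\alpha_c^2)}.\tag{5}$$

Here $\sim$ means that the quotient tends to one. Condition (5) is symmetric in the players and puts no bound on $\rho_c$. At $\kappa=1$, it says to first order that $|\log\rho_{c+1}-\log\rho_c|\le\alpha_c^1+\alpha_c^2$. This speed is the exact threshold.

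**Theorem 1 (Matrix Games).**

*(a) Under Assumption 2, the beliefs converge to equilibrium in every zero-sum matrix game.*

*(b) Part (a) is false with $\kappa=1$. There are nonincreasing step sizes satisfying Assumption 2(a), and (5) with $\kappa=1$, for which the beliefs fail to converge to equilibrium in matching pennies. They fail for all initial beliefs and all tie-breaking rules.*

In the first two cases below, each player can check the condition on her own.

**Corollary 2 (Independently Chosen Rates).** *Assumption 2 holds, and hence the beliefs converge in every zero-sum matrix game, in each of the following cases.*

1. *Each player's step sizes are nonincreasing, vanish, and satisfy $1/\alpha_{c+1}^i\le1/\alpha_c^i+1$.*
2. *Each player has $\alpha_c^i\sim d_ic^{-\nu_i}$ for some $d_i>0$ and $\nu_i\in(0,1]$.*
3. *Assumption 2(a) holds, and some $\rho_c\sim\alpha_c^1/\alpha_c^2$ satisfies $\log(\rho_{c+1}/\rho_c)=o(\alpha_c^1+\alpha_c^2)$.*

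*Proof.* In case 1, we have $\alpha_c^i\ge1/(c+1/\alpha_0^i)$ and $1-\alpha_c^i\le\alpha_c^i/\alpha_{c-1}^i\le1$. So $\rho_c=\alpha_{c-1}^1/\alpha_{c-1}^2$ works with $\kappa=0$. Case 3 gives (5) with $\kappa=1/2$. Case 2 is an instance of case 3 with $\rho_c=(d_1/d_2)c^{\nu_2-\nu_1}$. ∎

The inequality in case 1 says precisely that a newer observation never receives less weight than an older one. Case 3 with constant $\rho_c$ is the setting of Sayin and Cetiner (2022).

Our next result shows that unequal rates can help. Call a matrix game *regular* if all optimal strategies of player 2 have the same set of best responses. This holds if player 1 has a fully mixed optimal strategy. It also holds if player 2's optimal strategy is unique, which is the case on an open dense set of games (Bohnenblust et al., 1950).

**Theorem 3 (Acceleration).** *Consider a regular matrix game. Let player 2 use the classical rate $\alpha_k^2=1/(k+2)$, so that $\pi_k^1$ is the empirical frequency of player 1's actions, with the prior counted as one observation. Let $\mathrm{ex}_k$ be the value of the game minus the payoff that $\pi_k^1$ guarantees.*

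*(a) If $\alpha^1$ is as in case 1 of Corollary 2, then both beliefs converge to equilibrium and $\mathrm{ex}_k=o\big(1/(k\alpha_k^1)\big)$.*

*(b) If $\alpha_k^1$ is a sufficiently small constant, depending on the game, then $\mathrm{ex}_k=O(1/k)$.*

For example, the single schedule $\alpha_k^1=1/\log(k+3)$ gives $\mathrm{ex}_k=o(\log k/k)$ in every regular game. The $n\times n$ identity matrix is regular, yet classical fictitious play can have a duality gap of order $k^{-1/n}$ on it (Daskalakis and Pan, 2014).

The order $1/k$ is optimal for empirical frequencies, since in matching pennies a single observation moves a near-optimal frequency by that order. Regularized optimistic methods attain this order as well (Rakhlin and Sridharan, 2013), whereas here both players simply best respond to weighted averages of past play. The gain concerns one player's strategy, and the constants depend on the game.

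For stochastic games, put $N:=\binom{|A^1|+|A^2|}{|A^1|}$.

**Theorem 4 (Stochastic Games).** *In each of the following cases, almost surely $Q_k^i\to Q_*^i$ for $i=1,2$ and the beliefs converge to equilibrium.*

*(a) The players use (3), Assumptions 1 and 2 hold, each player has $\beta_c^i=o(\alpha_c^i)$ and $\sum_c\beta_c^i=\infty$, and $\gamma<1/(C_\kappa N)$. The constant $C_\kappa$ depends only on $\kappa$.*

*(b) The players use (4), all transition probabilities are positive, and $\alpha_c^i\sim d_ic^{-\nu_i}$ with $d_i>0$ and $\nu_i\in(0,1)$. The discount factor $\gamma\in[0,1)$ is arbitrary.*

The bound in part (a) is small, but it does not deteriorate as the rates separate. All four step sizes may have different orders, and one player's values may move faster than the other's beliefs. Part (b) has no restriction on the discount factor, at the price that both players average their values in the same way.

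## 4. Proof of the Convergence Results – Theorems 1(a), 3 and 4

All three theorems follow from one estimate for a perturbed matrix game. Fix an $|A^1|\times|A^2|$ matrix $M$ with value zero, and put $F(y):=\max My\ge0$. The zeros of $F$ are the optimal strategies of player 2. Write $x_k,y_k$ for $\pi_k^1,\pi_k^2$ and $a_k,b_k$ for the actions, so that
$$x_{k+1}=x_k+\alpha_k^2(a_k-x_k),\qquad y_{k+1}=y_k+\alpha_k^1(b_k-y_k).$$
Suppose that $a_k$ maximizes $a^TM_k^1y_k$ and $b_k$ minimizes $x_k^TM_k^2b$, where the matrices $M_k^i$ are close to $M$. Define
$$q_k:=M_k^1y_k,\qquad\xi_k:=\rho_k(M_k^2)^Tx_k,\qquad\zeta_k:=\xi_k-(\min\xi_k)\mathbf 1\ge0.$$
Our Lyapunov function is
$$W_k:=f_k+\chi_k,\qquad f_k:=\max q_k,\qquad\chi_k:=y_k^T\zeta_k\ge0.\tag{6}$$
The term $f_k$ is player 1's best-response payoff. The term $\chi_k$ is the loss that player 2 would expect from playing $y_k$ instead of a best response, magnified by $\rho_k$.

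**Proposition 5 (Tracking).** *For each $\kappa\in[0,1)$ there is $C_\kappa\ge1$ such that, for all $M$ and $\delta>0$, some $\bar\alpha>0$ has the following property. Suppose that both step-size sequences are non-summable, Assumption 2(b) holds, and for $i=1,2$ and all large $k$,*
$$\alpha_k^i\le\bar\alpha,\qquad\|M_k^i-M\|\le\delta,\qquad\|M_{k+1}^i-M_k^i\|\le\delta\alpha_k^i.$$
*Then $\limsup_kW_k\le C_\kappa N\delta$.*

### 4.1. Proof of Proposition 5

The letter $C$ denotes constants that depend only on $\kappa$. We take $\bar\alpha\le1/8$ small in terms of $M$, $\delta$ and $\kappa$, and consider only sufficiently late stages. Write $\alpha_k:=\alpha_k^1$ and $\sigma_k:=\alpha_k^1+\alpha_k^2$. The *length* of an interval of stages $[k_0,k_1)$ is $\sum_{k_0\le k<k_1}\alpha_k$. A *window* is an interval of length between 4 and 5.

By (5), we have $|\rho_{k+1}/\rho_k-1|\le2\sigma_k$. Hence $\rho_{k+1}\alpha_k^2/\alpha_k$ is as close to one as we wish. With $\theta_k:=(1-\alpha_k^2)\rho_{k+1}/\rho_k$, this gives
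$$q_{k+1}=(1-\alpha_k)q_k+\alpha_k(Mb_k+e_k),\qquad\xi_{k+1}=\theta_k\xi_k+\alpha_k(M^Ta_k+e_k'),\tag{7}$$
where $\|e_k\|\le2\delta$ and $\|e_k'\|\le3\delta$. Condition (5) also gives $\theta_k\le1/(1-\kappa\alpha_k)\le1+2\alpha_k$.

The discretization error is the *switching gain*
$$g_k:=(\max q_{k+1}-a_k^Tq_{k+1})+(b_k^T\xi_{k+1}-\min\xi_{k+1})\ge0.$$
We control it through a perturbed form of Robinson's theorem. Appendix A proves this form by the continuous-time argument of Harris (1998) and Hofbauer and Sorin (2006).

**Lemma 6.** *For all $K,\epsilon>0$ there is $\bar\lambda>0$ with the following property. Let $\|M\|,\delta_1,\delta_2\le K$, and let $\lambda_0,\dots,\lambda_{T-1}\in(0,\bar\lambda]$ sum to one. Suppose that $a_t^TP_t=\max P_t$, $b_t^TR_t=\min R_t$, and*
$$\|P_{t+1}-P_t-\lambda_tMb_t\|\le\lambda_t\delta_1,\qquad\|R_{t+1}-R_t-\lambda_tM^Ta_t\|\le\lambda_t\delta_2.$$
*Then $E_t:=\max P_t-\min R_t$ satisfies $E_T-E_0\le\delta_1+\delta_2+\epsilon$. The initial vectors and the value of $M$ are arbitrary.*

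Put $\varepsilon_k:=g_k+10\delta\alpha_k$. The next two lemmas are proved in Appendices B and C.

**Lemma 7 (Switching Gains).** *The sum of $\varepsilon_k$ over any interval of length at most 5 is at most $\omega_0:=300\delta$.*

**Lemma 8 (Lyapunov Inequalities).** *We have*
$$W_{k+1}\le W_k-(1-\kappa)\alpha_k\chi_k+\varepsilon_k.\tag{8}$$
*Moreover, fix $\ell\in\mathbb R$ and $z\in\Delta(A^2)$, and put $Y_k:=f_k-\ell+z^T\zeta_k$. If $\hat\theta_k\ge\theta_k$ and $|\hat\theta_k-1|\le4\alpha_k$, then*
$$Y_{k+1}\le\hat\theta_kY_k-\alpha_k\big(\ell-F(z)\big)+\eta_k,\qquad\eta_k:=5\alpha_k|f_k-\ell|+\varepsilon_k.\tag{9}$$

Inequality (8) lets $W_k$ stall whenever $\chi_k$ is small. For $\omega\ge\delta$, call a window $[k_0,k_1)$ an *$(\ell,\omega)$-plateau* if $|W_k-\ell|\le\omega$ for $k_0\le k\le k_1$. On a plateau $|f_k-\ell|\le\omega+\chi_k$, so summing (8) gives
$$\sum_{k_0\le k<k_1}(\alpha_k\chi_k+\eta_k)\le C\omega.\tag{10}$$

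To locate the plateaus, consider the polyhedron $\{(y,t):y\in\Delta(A^2),\ My\le t\mathbf 1\}$. It has dimension $|A^2|$ and at most $|A^1|+|A^2|$ facets, hence at most $N$ vertices. These have the form $(z,F(z))$. Let $Z$ be the set of such $z$. The following lemma is proved in Appendix D.

**Lemma 9 (Plateau Levels).** *If there is an $(\ell,\omega)$-plateau, then $|\ell-F(z)|\le C\omega$ for some $z\in Z$.*

**Step 1: $W_k$ nearly settles.** The sequence $f_k$ is bounded, so $W_k$ is bounded below. Also $\liminf W_k<\infty$. Otherwise $\chi_k\to\infty$, and (8) would make $W_k$ decrease across every late window.

Take any $\ell$ with $\liminf W_k<\ell<\limsup W_k-2\omega_0$. There are arbitrarily late stages $j<l$ with $W_j<\ell$ and $W_l>\ell+2\omega_0$. Let $k_0-1$ be the last stage before $l$ at which $W<\ell$, and let $[k_0,k_1)$ be a window. By (8) and Lemma 7, we have $W_{k_0}\le\ell+\omega_0$, and $W_k\le\ell+2\omega_0$ for $k_0\le k\le k_1$. Therefore $l>k_1$, and the window is an $(\ell,2\omega_0)$-plateau.

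By Lemma 9, all such $\ell$ lie in a union of $N$ intervals of length $C\delta$. Hence
$$\limsup W_k-\liminf W_k\le CN\delta.$$
From now on let $\ell:=\limsup W_k$. Every late window is then an $(\ell,CN\delta)$-plateau.

**Step 2: the level is near zero.** Put $w_k:=1/(1+\rho_k)$ and $\hat\theta_k:=w_k/w_{k+1}$. We check that (9) applies. Since $\rho_k/(1+\rho_k)\le2\alpha_k/\sigma_k$,
$$|\hat\theta_k-1|=\frac{\rho_k}{1+\rho_k}\Big|\frac{\rho_{k+1}}{\rho_k}-1\Big|\le4\alpha_k.$$
Since $\kappa<1$, we have $\kappa\alpha_k/\rho_k\le\alpha_k^2$ at late stages. So (5) gives
$$1+\frac1{\rho_{k+1}}\ \ge\ 1+\frac{1-\alpha_k^2-\kappa\alpha_k}{\rho_k}\ \ge\ (1-\alpha_k^2)\Big(1+\frac1{\rho_k}\Big),$$
which is equivalent to $\hat\theta_k\ge\theta_k$. Taking $z$ optimal in (9), we obtain
$$w_{k+1}Y_{k+1}\le w_kY_k+w_{k+1}(\eta_k-\alpha_k\ell).\tag{11}$$

Cut the late stages into consecutive windows. On each window, $w_k$ varies by a bounded factor, and $\sum\eta_k\le CN\delta$ by (10). Suppose that $\ell>C_\kappa N\delta$, with $C_\kappa$ large. Then the last term of (11) sums over each window to at most $-\frac\ell2\sum w_{k+1}\alpha_k$. As $w_kY_k$ is bounded below, it follows that $\sum_kw_{k+1}\alpha_k<\infty$.

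Since $|w_{k+1}-w_k|\le4w_{k+1}\alpha_k$, the sequence $w_k$ converges. If its limit is positive, then $\sum\alpha_k^1<\infty$. If its limit is zero, then $w_k\alpha_k\sim\alpha_k^2$, so $\sum\alpha_k^2<\infty$. Both contradict the hypothesis. Thus $\ell\le C_\kappa N\delta$. ∎

### 4.2. Matrix games

Let $M_k^1=M_k^2=M$ be the matrix $r^1$ minus its value. Then $f_k=F(y_k)\ge0$.

*Proof of Theorem 1(a).* Proposition 5 applies for every $\delta>0$. Hence $F(y_k)\to0$ and $\chi_k\to0$, and $y_k$ approaches the optimal set of player 2. Exchanging the players gives the claim for $x_k$. ∎

*Proof of Theorem 3.* In both parts, $\rho_k=(k+1)\alpha_{k-1}^1$ satisfies Assumption 2(b) with $\kappa=0$. In part (a), Theorem 1(a) applies and its proof gives $W_k\to0$. In part (b), Proposition 5 makes $\limsup W_k$ as small as we wish if the constant step is small enough.

Let $I$ be the common set of best responses to the optimal strategies of player 2. Against these strategies, rows in $I$ earn zero. By compactness, the other rows earn at most some negative constant. So once $F(y_k)$ stays small enough, only rows in $I$ are played. Consequently $|x_k^TMz|=O(1/k)$, uniformly over optimal $z$.

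Decompose $y_k$ as in (14) of Appendix D. If $F(y_k)$ is at most half of every positive number $F(z)$, $z\in Z$, then the optimal points of $Z$ carry weight at least $1/2$. One of them therefore satisfies $z^T\zeta_k\le2\chi_k$. For this $z$,
$$\mathrm{ex}_k=-\min M^Tx_k=\frac{z^T\zeta_k}{\rho_k}-x_k^TMz\le\frac{2\chi_k}{(k+1)\alpha_{k-1}^1}+O(1/k).$$
In part (a) we have $\chi_k\to0$, and in part (b) $\chi_k$ is bounded. ∎

### 4.3. Stochastic games

Fix a state $s$ and index its variables by the visit count $c$. We apply Proposition 5 with
$$M=Q_*^1(s,\cdot)-v_*^1(s),\qquad M_c^1=Q_c^1(s,\cdot)-v_*^1(s),\qquad M_c^2=-Q_c^2(s,\cdot)-v_*^1(s),$$
and then with the players exchanged. Here $f_c=v_c^1(s)-v_*^1(s)$. Let $D:=\limsup_k\max_i\|Q_k^i-Q_*^i\|$. Suppose that $Q^i(s,\cdot)$ changes by $o(\alpha_c^i)$ between consecutive visits, for $i=1,2$. Every $\delta>D$ is then admissible, and $-\delta\le f_c\le W_c$ for large $c$. Therefore
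$$\limsup_c|v_c^i(s)-v_*^i(s)|\le C_\kappa ND,\qquad i=1,2.\tag{12}$$
If $D=0$, then (12) shows that the beliefs at $s$ approach the optimal sets of $Q_*^1(s,\cdot)$. It remains to verify the slow change and to prove $D=0$.

*Proof of Theorem 4(a).* Under (3), the change between visits is $O(\beta_c^i)=o(\alpha_c^i)$. Also $v_k^i(s)$ changes only at visits to $s$. By (12), the target in (3) is asymptotically within $\gamma C_\kappa ND$ of $Q_*^i$. Since $\sum\beta_c^i=\infty$ and every state recurs, $D\le\gamma C_\kappa ND$. Hence $D=0$. ∎

*Proof of Theorem 4(b).* By the Borel–Cantelli lemma, almost surely the time between visits $c$ and $c+1$ to any state is $O(\log c)$. So at stage $k$, every visit count is at least of order $k/\log k$. Between visits $c$ and $c+1$ to $s$, each $Q^i$ thus changes by $O(\log^2c/c)=o(\alpha_c^i)$.

We first use the one-sided argument of Sayin and Cetiner (2022). A best response earns at least the minimax value, so
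$$v_k^i(s)-v_*^i(s)\ge\gamma\min_{s'}\big(u_k^i(s')-v_*^i(s')\big).$$
Averaging over visits and using $\gamma<1$, we get $\liminf_k\min_s\big(u_k^i(s)-v_*^i(s)\big)\ge0$.

For the upper bound, fix $\epsilon>0$ and a large integer $L$. Consider the visits $t=c,\dots,c+L$ to $s$, and put $\Pi_t^i:=\prod_{c\le j<t}(1-\alpha_j^i)$. Dropping $s$ from the notation, the vectors
$$P_t=\frac{Q_t^1y_t}{L\alpha_c^1\Pi_t^1},\qquad R_t=-\frac{(Q_t^2)^Tx_t}{L\alpha_c^2\Pi_t^2}$$
satisfy the hypotheses of Lemma 6 with the matrix $Q_c^1$ and $\lambda_t=1/L$. As $c\to\infty$, the errors are $\delta_1=o(1)$ and $\delta_2=\|Q_c^1+Q_c^2\|+o(1)$. We have $1/\Pi_{c+L}^i=1+L\alpha_c^i(1+o(1))$ and $v_t^i-v_c^i=O(\alpha_c^i)$. The lemma therefore yields
$$\sum_{i=1,2}\Big(v_c^i+\frac{v_{c+L}^i-v_c^i}{L\alpha_c^i}\Big)\le\|Q_c^1+Q_c^2\|+\epsilon+o(1).$$
The fraction equals $\big((c+L)^{\nu_i}v_{c+L}^i-c^{\nu_i}v_c^i\big)/(Ld_i)+o(1)$. When we average over $c=L,2L,\dots$, it telescopes, and its contribution vanishes because $\nu_i<1$. Letting $\epsilon\to0$ gives
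$$\limsup_k\big(u_k^1(s)+u_k^2(s)\big)\le\gamma\limsup_k\|u_k^1+u_k^2\|\qquad\text{for every }s.$$
Together with the lower bounds and $v_*^1+v_*^2=0$, this forces $u_k^1+u_k^2\to0$, and then $u_k^i\to v_*^i$. Hence $D=0$. ∎

## 5. Examples

The first two examples use matching pennies, with actions $\pm1$ and $r^1(a,b)=ab$. We identify the beliefs with their means $x_k,y_k\in[-1,1]$. The unique equilibrium is $x=y=0$, and best responses satisfy $a_ky_k=|y_k|$ and $b_kx_k=-|x_k|$.

### 5.1. The critical speed: proof of Theorem 1(b)

Fix an integer $j\ge2$, and put $\alpha=1/j$ and $\lambda=1-\alpha$. Consider sequences with $|y_0|\le1$ and
$$y_{k+1}=\lambda y_k+\alpha b_k,\quad\xi_{k+1}=\xi_k/\lambda+\alpha a_k,\quad a_ky_k=|y_k|,\quad b_k\xi_k=-|\xi_k|.\tag{13}$$
We claim that there is $T_j\ge1$ such that every such sequence has $|y_k|>\lambda$ for some $k\le T_j$.

Suppose not. A long enough run of constant $b_k$ forces $|y_k|>\lambda$. If ever $|\xi_k|\ge1$, then $\xi$ keeps its sign and $b$ stays constant. So there are arbitrarily long solutions of (13) in the compact set $\{|y|\le\lambda,\ |\xi|\le1\}$. Since the relations (13) are closed, there is an infinite one.

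Put $V_k:=\lambda|y_k|+|\xi_k|+y_k\xi_k$. Direct substitution gives
$$V_{k+1}-V_k=\lambda\big(|y_{k+1}|-a_ky_{k+1}\big)+\big(|\xi_{k+1}|+b_k\xi_{k+1}\big).$$
Both terms are nonnegative and $V_k$ is bounded, so both tend to zero. A limit of time shifts is then an infinite solution in the same set with $|y_{k+1}|=a_ky_{k+1}$ for all $k$. Along this solution, $a$ can switch only when $y=0$.

If $a_k$ were eventually a constant $a$, boundedness would force $\xi_k=-\lambda a$ eventually. Then $b_k$ would be eventually constant, which is impossible. Hence $y_k=y_l=0$ for some $k<l$, and
$$\sum_{t=k}^{l-1}b_t\lambda^{l-1-t}=0.$$
A polynomial with coefficients $\pm1$ has no rational root in $(0,1)$. This proves the claim.

Now start from $\alpha_0^1=\alpha_0^2=1/2$ and run epochs $j=2,3,\dots$. Throughout epoch $j$, let $\alpha_k^1=1/j$. The epoch has two parts.

- First, leave $\alpha_k^2$ unchanged until its values in this epoch sum to at least one.
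- Then, for $T_j$ stages, set $1/\alpha_k^2=1+1/(\lambda\alpha_{k-1}^2)$, where $\lambda=1-1/j$.

Each epoch raises $1/\alpha^2$ by at least one, so $\alpha_k^2\le\alpha_k^1$. Both sequences are therefore nonincreasing, vanishing and non-summable.

Put $\rho_k=\alpha_{k-1}^1/\alpha_{k-1}^2$. In the first part of an epoch, $\rho_{k+1}/\rho_k$ equals $1$ or $1-\alpha_k^1$. In the second part, it equals $1/((1-\alpha_k^1)(1-\alpha_k^2))$. Thus $\rho_k\sim\alpha_k^1/\alpha_k^2$, and (5) holds with $\kappa=1$. In the second part, $(y_k,\rho_kx_k)$ also obeys (13). By the claim, $\limsup|y_k|=1$ for all initial beliefs and tie-breaking rules. ∎

### 5.2. Nearly equal rates

Sayin and Cetiner (2022) suggested replacing the limit of the ratio by conditions on its limit inferior and limit superior. We show that for every $\lambda>1$, convergence can fail with nonincreasing step sizes that satisfy Assumption 2(a) and $\alpha_k^1/\alpha_k^2\in\{1,\lambda\}$.

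Start from $y_0=1/2$, $x_0=-1/2$, $\alpha_0^1=1/2$ and $\alpha_0^2=1/(2\lambda)$. Let an indifferent player keep her action. Play alternates between runs with $a_k=b_k$, which end when $x$ changes sign, and runs with $a_k\ne b_k$, which end when $y$ changes sign. Keep the step sizes constant within runs. Divide $\alpha^1$ by $\lambda$ after each run of the first kind, and $\alpha^2$ by $\lambda$ after each run of the second kind. This defines two deterministic vanishing sequences.

A run of the first kind that starts with $|x|=h$ and lasts $n$ stages has $(1-\alpha^2)^n\le1/(1+h)$. At its end,
$$1-|y|\le(1-\lambda\alpha^2)^n\le(1+h)^{-\lambda}\le\frac1{1+\lambda h},$$
so $1/|y|\le1+1/(\lambda h)$. The same computation with ratio one shows that the next run ends with $1/|x|\le2+1/(\lambda h)$. Since $\lambda>1$, the successive values of $1/h$ stay bounded. Hence $x_k\not\to0$. Finally, $n\alpha^2\ge h/(1+h)$ in each run of the first kind, so both sequences are non-summable.

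### 5.3. An irregular game

Theorem 3(b) needs some hypothesis on the game. Take the matrix with rows $(0,0)$, $(1,-2)$ and $(-2,1)$, whose value is zero. Let $\alpha^1$ be constant, and let player 2 break ties in a fixed order. While the first row is played, she repeats one column. Within a bounded number of stages, another row becomes strictly better. The last two rows thus have positive lower frequency. Each loses $1/2$ against the uniform strategy, so $\mathrm{ex}_k\not\to0$.

## 6. Conclusion

Fictitious play in zero-sum matrix games does not need comparable learning rates. It converges when their ratio changes below an explicit critical speed, and it can fail at that speed. Separating the rates can even raise the accuracy of one player's empirical strategy to the optimal order $1/k$. The underlying estimate tolerates payoff errors, which gives convergence with incomparable rates in stochastic games. Two questions remain open. One is the best dependence on the numbers of actions in Theorem 4(a). The other is whether a single run can accelerate both players.

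## Appendix A. Proof of Lemma 6

Suppose that there are counterexamples with $\max_t\lambda_t\to0$. We may assume that $(M,\delta_1,\delta_2)$ converges and, by adding constants, that $\max P_0=\min R_0=0$. Each coordinate moves by at most $2K$ in total. So we may shift any coordinate of $P$ that starts below $-5K$ to start at $-5K$, without changing maxima or maximizers. We treat $R$ likewise.

Place step $t$ on a subinterval of $[0,1]$ of length $\lambda_t$. Interpolate $P,R$ linearly and $a,b$ as step functions. Along a subsequence, $P,R$ converge uniformly to Lipschitz functions and $a,b$ converge weak-\* to simplex-valued functions. Almost everywhere, the limits satisfy
$$\|\dot P-Mb\|\le\delta_1,\quad\|\dot R-M^Ta\|\le\delta_2,\quad a^TP=\max P,\quad b^TR=\min R.$$
At an interior time where $P$ and $\max P$ are differentiable, every maximal coordinate has the same derivative as $\max P$. The analogous statement holds for $R$. Hence $\dot E=a^T\dot P-b^T\dot R\le\delta_1+\delta_2$ almost everywhere. This contradicts $E(1)-E(0)\ge\delta_1+\delta_2+\epsilon$. ∎

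## Appendix B. Proof of Lemma 7

Choose $h\in(0,1/16)$ so small that $(e^{8h}-1)\|M\|+3e^{8h}\delta\le4\delta$. Take $\bar\alpha\le h/2$, and cut the stages into consecutive blocks with $h\le\sum\sigma_k\le2h$.

Consider one block, of length $L\le1$. On it, $\log\rho_k$ varies by at most $4h$. So $\alpha_k/\sigma_k$ varies by a factor of at most two, and
$$\lambda_k:=\alpha_k/L\le2\sigma_k/h\le4\bar\alpha/h.$$
Let $P_k=q_k/(L\prod_t(1-\alpha_t))$ and $R_k=\xi_k/(L\prod_t\theta_t)$, with products over the stages $t<k$ of the block. Both products lie in $[e^{-8h},e^{8h}]$. By (7), for small $\bar\alpha$, Lemma 6 applies with $\delta_1=\delta_2=4\delta$ and $\epsilon=\delta$.

The switching gain of $(P,R)$ at stage $k$ equals
$$E_{k+1}-E_k-a_k^T(P_{k+1}-P_k)+b_k^T(R_{k+1}-R_k)\le E_{k+1}-E_k+8\delta\lambda_k.$$
These gains sum to at most $17\delta$ over the block. Undoing the scaling gives $\sum g_k\le34\delta L$.

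An interval of length at most 5 is covered by blocks of total length at most 7. Hence $\sum\varepsilon_k\le238\delta+50\delta\le300\delta$ on it. ∎

## Appendix C. Proof of Lemma 8

For any $z\in\Delta(A^2)$, the definition of $g_k$ gives
$$f_{k+1}+z^T\zeta_{k+1}=a_k^Tq_{k+1}+(z-b_k)^T\xi_{k+1}+g_k.$$
Substitute (7), and use $a_k^Tq_k=f_k$ and $(z-b_k)^T\xi_k=z^T\zeta_k$. The two terms $a_k^TMb_k$ cancel, and $a_k^TMz\le F(z)$. Therefore
$$f_{k+1}+z^T\zeta_{k+1}\le f_k+\theta_kz^T\zeta_k+\alpha_k\big(F(z)-f_k\big)+8\delta\alpha_k+g_k.$$

For (8), take $z=y_{k+1}$. Since $b_k^T\zeta_k=0$, we have $z^T\zeta_k=(1-\alpha_k)\chi_k$. Moreover,
$$\theta_k(1-\alpha_k)\le\frac{1-\alpha_k}{1-\kappa\alpha_k}\le1-(1-\kappa)\alpha_k,\qquad F(y_{k+1})\le F(y_k)+2\bar\alpha\|M\|\le f_k+2\delta.$$

For (9), replace $\theta_k$ by $\hat\theta_k$, which is allowed because $z^T\zeta_k\ge0$. Subtracting $\ell$ gives
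$$Y_{k+1}\le\hat\theta_kY_k-\alpha_k\big(\ell-F(z)\big)+(1-\hat\theta_k-\alpha_k)(f_k-\ell)+\varepsilon_k.$$
The claim follows from $|1-\hat\theta_k-\alpha_k|\le5\alpha_k$. ∎

## Appendix D. Proof of Lemma 9

Every $y\in\Delta(A^2)$ has probability weights $(\mu_z)_{z\in Z}$ with
$$y=\sum_z\mu_zz,\qquad F(y)=\sum_z\mu_zF(z).\tag{14}$$
Indeed, $(y,F(y))$ is a convex combination of vertices plus a vector $(0,t)$ with $t\ge0$. Convexity of $F$ forces $t=0$.

Take an initial and a final segment of the plateau, each of length between $1$ and $9/8$. By (10), they contain stages $j$ and $j'$ with $\chi_j,\chi_{j'}\le C\omega$. Hence $f_j$, $f_{j'}$ and $F(y_j)$ are all within $C\omega$ of $\ell$. The interval $[j,j')$ has length between 1 and 5.

For $z\in Z$, apply (9) with $\hat\theta_k=1+2\alpha_k$. The products $\Pi_k:=\prod_{j\le t<k}\hat\theta_t$ lie in $[1,e^{10}]$, and
$$\big(\ell-F(z)\big)\sum_{j\le k<j'}\frac{\alpha_k}{\Pi_{k+1}}\le Y_j-\frac{Y_{j'}}{\Pi_{j'}}+\sum_{j\le k<j'}\eta_k.$$
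We have $Y_j\le z^T\zeta_j+C\omega$ and $Y_{j'}\ge f_{j'}-\ell\ge-C\omega$. With (10), this gives
$$\big(\ell-F(z)\big)_+\le C(z^T\zeta_j+\omega).$$
Average this bound with the weights (14) of $y_j$. Since $\sum_z\mu_zz^T\zeta_j=\chi_j\le C\omega$,
$$\sum_z\mu_z|\ell-F(z)|=2\sum_z\mu_z\big(\ell-F(z)\big)_+-\big(\ell-F(y_j)\big)\le C\omega.$$
So $|\ell-F(z)|\le C\omega$ for some $z\in Z$. ∎

## References

- J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
- Y. Arslantas, E. Yuceel, Y. Yalin, and M. O. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778, 2023.
- M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44:328–348, 2005.
- H. F. Bohnenblust, S. Karlin, and L. S. Shapley. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, 1950.
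- V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, 2008.
- G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. In *ICLR*, 2024.
- C. Daskalakis, D. J. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. In *NeurIPS*, 2020.
- C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 2014.
- C. Harris. On the rate of convergence of continuous-time fictitious play. *Games Econ. Behav.*, 22:238–259, 1998.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete Contin. Dyn. Syst. B*, 6:215–224, 2006.
- D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.*, 13:1231–1251, 2003.
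- D. S. Leslie and E. J. Collins. Generalised weakened fictitious play. *Games Econ. Behav.*, 56:285–298, 2006.
- D. S. Leslie, S. Perkins, and Z. Xu. Best-response dynamics in zero-sum stochastic games. *J. Econ. Theory*, 189, 2020.
- J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.
- J. Robinson. An iterative method of solving a game. *Ann. Math.*, 54:296–301, 1951.
- M. O. Sayin and K. A. C̣etiner. On the heterogeneity of independent learning dynamics in zero-sum stochastic games. In *L4DC*, 2022. arXiv:2112.06181.
- M. O. Sayin, F. Parise, and A. Ozdaglar. Fictitious play in zero-sum stochastic games. *SIAM J. Control Optim.*, 60, 2022. arXiv:2010.04223.
- M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, and A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. In *NeurIPS*, 2021.
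- L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA*, 39:1095–1100, 1953.
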